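# The Limits of Preconditioning via a Schur Complement: the Exact Worst-Case Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a Schur complement reduction followed by diagonal scaling can be guaranteed to lower the condition number $\kappa$ of a symmetric positive definite matrix of order $n$. If a fraction $\theta\le 1/2$ of the unknowns is kept, one can always reach the value $K\ge1$ given by $(K-1)^2/K=4\theta(1-\theta)(\kappa-1)^2/\kappa$. For fixed $\kappa$ and $\theta$ and $n\to\infty$ this value is optimal, and for $\theta\ge1/2$ no reduction can be guaranteed. We also find the optimal value for every limiting eigenvalue distribution with compact support in $(0,\infty)$ and no outliers. The lower bounds persist if one allows arbitrary changes of basis and arbitrary positive definite preconditioners that can be applied with $o(n^2/\log n)$ linear operations. The order $n^2/\log n$ of this threshold is sharp. For diagonal scaling, explicit extremal matrices are obtained from Ramanujan graphs.

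**Key words:** Schur complement, preconditioning, deflation, diagonal scaling, lower bounds, free compression.
**MSC:** 15A12, 65F08, 65F35, 60B20

## 1 Introduction

A Schur complement of a symmetric positive definite matrix is never worse conditioned than the matrix itself, and it can be much better conditioned. Blank [4] builds a preconditioner on this fact. One set of unknowns is eliminated by a direct solver, and the remaining system is scaled by a diagonal matrix and passed to the cg-method. She proves that extreme eigenvalues disappear if their eigenvectors are supported in the eliminated set. For wavelet discretizations of state estimation problems she observes gains of many orders of magnitude.

The support condition is restrictive, and in [4, section 3.2] it is pointed out that a matrix may admit no useful elimination set. Without this condition the analysis there rests on the inequality $\operatorname{cond}(\mathcal S)\le\operatorname{cond}(X)$. In this paper we ask how far that inequality can be improved when the set and the scaling are chosen optimally.

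Suppose that $\operatorname{cond}(X)\le\kappa$ and that a fraction $\theta$ of the unknowns is kept. Define $K^*=K^*(\kappa,\theta)\ge1$ by

$$\frac{(K^*-1)^2}{K^*}=4\theta(1-\theta)\,\frac{(\kappa-1)^2}{\kappa}\quad\text{if }\theta\le\tfrac12,\qquad K^*=\kappa\quad\text{if }\theta\ge\tfrac12. \tag{1}$$

We show that a condition number of at most $K^*$ is always attainable, and that no smaller bound holds for all large dimensions.

One might hope to do better with a more suitable basis, as with the wavelets in [4], or with a stronger preconditioner for the Schur complement. Our main result, Theorem 4.1, rules this out in the worst case for fixed $\kappa$ and $\theta$. Transformations and preconditioners that cost $o(n^2/\log n)$ operations per application are asymptotically no better than diagonal scaling, even if unlimited effort goes into adapting them to $X$. In contrast, a sufficiently large multiple of $n^2/\log n$ operations brings the condition number close to one.

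Several lines of work are related to ours. Deflation with general subspaces is analyzed in [7], and the accuracy required of such subspaces in [10]. Since the inverse of a Schur complement is a principal submatrix of $A=X^{-1}$, the closest earlier results concern restricted invertibility. Interlacing polynomials yield a submatrix with a good largest eigenvalue and, in general, a different one with a good smallest eigenvalue [13, 17]. Both are controlled together in [18], with a loss in the constants. Youssef [21] controls both by using weights, following [3]. For $m$ kept unknowns his proof gives the scaled condition number $(1+\sqrt s)^2/(1-\sqrt s)^2$, provided that $s=m\|A\|/\operatorname{tr}A<1$. This can restrict $m$ to about $n/\kappa$, and the bound does not tend to one as $\kappa\to1$. Our upper bound holds for all $m$, and we match it from below.

For the lower bound we combine concentration of measure with a covering argument, as Jekel and Kunnawalkam Elayavalli do for uniform asymptotic freeness [9, Lemma 2.10]. The covering comes from the standard device of counting sign patterns [2, 20].

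The paper is organized as follows. Section 2 formulates the problem and identifies the limiting value for a given spectrum. In section 3 we show that diagonal scaling attains this value and derive (1). Section 4 contains the lower bound, the sharpness of the cost threshold and the explicit examples. Conclusions are drawn in section 5.

## 2 Problem Formulation

### 2.1 Schur Complements and Preconditioners

All matrices are real, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the order of quadratic forms. Let $X$ be symmetric positive definite of order $n$, and let $A=X^{-1}$. We keep the unknowns in $J\subseteq\{1,\dots,n\}$ and label the eliminated block by $0$. Writing $A_J$ for the principal submatrix on $J$, we have

$$\mathcal S_J(X):=X_{J,J}-X_{J,0}X_{0,0}^{-1}X_{0,J}=(A_J)^{-1}. \tag{2}$$

In particular, repeated reductions amount to a single one.

A preconditioner for $\mathcal S=\mathcal S_J(X)$ is a symmetric positive definite matrix $W$, and $\operatorname{cond}(W\mathcal S)$ denotes the ratio of the extreme eigenvalues of $W\mathcal S$. The symmetric form $B\mathcal SB^T$ of [4] corresponds to $W=B^TB$. By (2), $\operatorname{cond}(W\mathcal S)\le K$ holds if and only if, after multiplying $W$ by a positive number,

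$$A_J\preceq W\preceq KA_J. \tag{3}$$

The best result of the method with $m$ kept unknowns is

$$\operatorname{opt}_m(X):=\inf\{\operatorname{cond}(W\mathcal S_J(X)):\ \#J=m,\ W\text{ positive diagonal}\}.$$

To describe more general methods we use *linear circuits*. A circuit starts from the entries of a vector $y$. Each step forms a linear combination of two available values, with arbitrary real constants that do not depend on $y$. Some of the values are designated as outputs. A nonsingular matrix $M$ has *cost at most $k$* if $y\mapsto My$ or $y\mapsto M^{-1}y$ is computed by a circuit with at most $k$ steps.

A diagonal matrix of order $n$ has cost at most $n$. Fast wavelet and Fourier transforms, sparse approximate inverses, incomplete factorizations, low-rank corrections and linear multigrid cycles are all linear circuits. Every operation of an application is counted, including any multiplication by $X$. The setup is free.

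### 2.2 The Limiting Condition Number

Let $\mu$ be a probability measure with compact support in $(0,\infty)$. It will describe the eigenvalues of $A=X^{-1}$. Let $a_-$ and $a_+$ be the extreme points of its support, and let $g_\mu(z)=\int(z-t)^{-1}d\mu(t)$. For $0<\theta<1$ set

$$U=\inf_{z>a_+}\Big(z-\frac{1-\theta}{g_\mu(z)}\Big),\qquad L=\sup_{z<a_-}\Big(z-\frac{1-\theta}{g_\mu(z)}\Big),\qquad K(\mu,\theta)=\frac UL. \tag{4}$$

Letting $z\to a_\pm$ gives $U\le a_+$ and $L\ge a_-$, so $K(\mu,\theta)\le a_+/a_-$.

We call a sequence of symmetric matrices $A_n$ of order $n$ *admissible for $\mu$* if all eigenvalues lie in $[a_-,a_+]$ and the empirical eigenvalue distributions converge weakly to $\mu$.

We need two facts from free probability. Let $a$ have distribution $\mu$, and let $e$ be a projection of trace $\theta$ that is free from $a$. The *free compression* $\nu$ is the distribution of $eae$ on the range of $e$, with the trace normalized there.

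* **(F1)** The $R$-transforms satisfy $R_\nu(y)=R_\mu(\theta y)$ near $0$ [15, Theorem 14.10]. Here $1/y+R_\mu(y)$ is the inverse function of $g_\mu$ near infinity.
* **(F2)** Let $A_n$ be deterministic and admissible for $\mu$, and let $O_n$ be Haar orthogonal. The expected eigenvalue distribution of the leading block of order $\lceil\theta n\rceil$ of $O_nA_nO_n^T$ converges weakly to $\nu$. This follows from asymptotic freeness for the orthogonal group [5].

The support of $\nu$ is well understood [8]. We include a short proof of the part that we use.

**Lemma 2.1** *We have $\max\operatorname{supp}\nu\ge U$ and $\min\operatorname{supp}\nu\le L$.*

*Proof:* Let $b=\max\operatorname{supp}\nu$. The function $\omega(x)=x+(1-\theta)/(\theta g_\nu(x))$ is real analytic on $(b,\infty)$ and satisfies $\omega'\ge1$. By (F1),

$$g_\mu(\omega(x))=\theta g_\nu(x) \tag{5}$$

for large $x$.

Suppose that $\omega(x_0)=a_+$ for some $x_0>b$. Then (5) holds on $(x_0,\infty)$ by analyticity. Hence $\theta g_\nu\circ\omega^{-1}$ continues $g_\mu$ holomorphically to a disc around $a_+$, with real values on the real axis. By Stieltjes inversion $\mu$ has no mass near $a_+$, a contradiction.

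Thus $\omega>a_+$ on $(b,\infty)$, and (5) holds on this whole interval. It follows that $x=\omega(x)-(1-\theta)/g_\mu(\omega(x))\ge U$ for every $x>b$. The second assertion follows by reflection. q.e.d.

## 3 What the Schur Complement Method Can Always Achieve

### 3.1 The Choice of the Subspace and the Scaling

Fix $m\ge2$. For a symmetric matrix $F$ of order $n\ge m$ with characteristic polynomial $\chi_F$, let

$$p_F(t)=\sum_{\#J=m}\det(tI-F_J)=\frac{\chi_F^{(n-m)}(t)}{(n-m)!}.$$

All roots of $p_F$ lie between the extreme eigenvalues of $F$. We denote the largest by $u(F)$ and the smallest by $l(F)=-u(-F)$. Let $F^i$ be $F$ without its $i$th row and column.

Ravichandran [17] shows that $u(F^i)\le u(F)$ for some $i$. We need one index that serves two matrices, so we first identify an average over $i$ for which this inequality holds.

**Lemma 3.1** *Let $n>m$, $u=u(F)$ and $u_i=u(F^i)$.*

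*(a) If $u$ is a simple root of $p_F$, then the derivatives $q_i=\partial u(F)/\partial F_{ii}$ form a probability vector, and $\sum_iq_iu_i\le u$.*

*(b) If $u$ is a multiple root, then $u_i=u$ for all $i$.*

*Proof:* Write $p=p_F$ and $p_i=p_{F^i}$. Counting subsets gives

$$\sum_ip_i=(n-m)\,p,\qquad -\frac{\partial p}{\partial F_{ii}}=\sum_{\#J'=m-1,\ i\notin J'}\det(tI-F_{J'})=\frac{p_i'}{n-m}. \tag{6}$$

The roots of $\chi_{F^i}$ interlace those of $\chi_F$, and differentiation preserves interlacing [16, section 6.3]. Hence the largest root $r_i$ of $p_i'$ is at most $u$. By Rolle's theorem $r_i\le u_i$ as well. On $[r_i,\infty)$ the polynomial $p_i$ is strictly increasing and convex. Therefore

$$p_i'(u)\ge0,\qquad p_i(u)+p_i'(u)(u_i-u)\le p_i(u_i)=0. \tag{7}$$

In case (a), implicit differentiation and (6) give $q_i=p_i'(u)/\sum_jp_j'(u)$. We sum the second inequality in (7) over $i$ and use $\sum_ip_i(u)=0$ to obtain the claim.

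In case (b) we have $\sum_ip_i'(u)=0$, so every $p_i'(u)$ vanishes. By (7) all $p_i(u)$ are nonpositive. Their sum is zero, so each is zero. Strict monotonicity gives $u_i=u$. q.e.d.

An optimal diagonal shift makes the probability vectors of two matrices coincide. This resembles the classical optimality condition for diagonal scaling, in which the two extreme eigenvectors have components of equal modulus [6].

**Proposition 3.1** *Let $F$ and $G$ be symmetric of order $n\ge m$. There are a set $J$ with $\#J=m$ and a diagonal matrix $D$ of order $m$ such that*

$$\lambda_{\max}(F_J+D)+\lambda_{\max}(G_J-D)\le u(F)+u(G).$$

*Proof:* We use induction on $n$. For $n=m$ take $D=0$. For $n>m$ consider

$$\Phi(D)=u(F+D)+u(G-D)$$

on the diagonal matrices of order $n$.

We first show that $\Phi$ attains its minimum. Let $M\ne0$ be symmetric with trace zero. The roots of $p_M$ have sum zero. They are not all zero, because the coefficient of $t^{m-2}$ is a negative multiple of $\operatorname{tr}M^2$. Hence $u(M)>0$, and continuity and homogeneity give $u(M)\ge c\|M\|$ for all such $M$, with some $c>0$. Moreover, $u(M+tI)=u(M)+t$. So $\Phi$ is unchanged by adding multiples of $I$, and it tends to infinity as $\|D\|\to\infty$ with $\operatorname{tr}D=0$. Thus a minimizer exists.

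After absorbing the minimizer into $F$ and $G$, we may assume that it is $D=0$. We claim that there is a probability vector $q$ with

$$\sum_iq_i\big(u(F^i)+u(G^i)\big)\le u(F)+u(G).$$

If both $u(F)$ and $u(G)$ are simple roots, then $\nabla\Phi(0)=0$ says that the two vectors from Lemma 3.1(a) are equal, and we take this vector. If one of the roots is multiple, then by Lemma 3.1(b) every probability vector serves that matrix, and we take one that serves the other. This proves the claim.

Hence $u(F^i)+u(G^i)\le u(F)+u(G)$ for some $i$, and the induction hypothesis applies to $F^i$ and $G^i$. q.e.d.

**Theorem 3.1** *Let $X$ be symmetric positive definite of order $n$, let $2\le m<n$, and let $\mu_A$ be the empirical eigenvalue distribution of $A=X^{-1}$. Then*

$$\operatorname{opt}_m(X)\le\frac{u(A)}{l(A)}\le K(\mu_A,m/n). \tag{8}$$

*If $X_n^{-1}$ is admissible for $\mu$ and $0<\theta<1$, then $\limsup_n\operatorname{opt}_{\lceil\theta n\rceil}(X_n)\le K(\mu,\theta)$.*

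*Proof:* Put $K=u(A)/l(A)$, $F=A$ and $G=-KA$, so that $u(F)+u(G)=0$. Take $J$ and $D$ from Proposition 3.1, and let $\lambda=\lambda_{\max}(A_J+D)$. Then $A_J+D\preceq\lambda I$ and $-KA_J-D\preceq-\lambda I$. Thus the diagonal matrix $W=\lambda I-D$ satisfies (3), and in particular it is positive definite.

For the second inequality we use [17, Proposition 3.2], which is attributed there to Marcus. It states that if $\chi$ has only real roots $a_1,\dots,a_n$ and $z>\max_ja_j$, then all roots of $\chi^{(k)}$ are at most $z-k/\sum_j(z-a_j)^{-1}$. Applying it to $\chi_A$ and $\chi_{-A}$ with $k=n-m$ gives $u(A)\le U$ and $l(A)\ge L$.

For the last assertion, fix one $z>a_+$ and one $z<a_-$ in (4), let $n\to\infty$, and then optimize over these two points. q.e.d.

### 3.2 The Bound in Terms of the Condition Number

We now maximize (4) over all spectra with a given condition number.

**Proposition 3.2** *Let $\kappa>1$, $\rho=(\kappa-1)/(\kappa+1)$ and $0<\theta<1$. Among all $\mu$ with $a_+/a_-=\kappa$, the maximum of $K(\mu,\theta)$ is $K^*(\kappa,\theta)$. It is attained by the measure on $\{a_-,a_+\}$ that gives $a_+$ the mass*

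$$\alpha^*=\tfrac12\big(1-\rho\max\{1-2\theta,0\}\big). \tag{9}$$

*Proof:* Scale so that $a_\pm=1\pm\rho$. Let $\tilde\mu$ be the image of $\mu$ under $t\mapsto(t-1)/\rho$, and let $x\in(-1,1)$ be its mean. Put $\beta=1-2\theta$ and $\sigma=2\sqrt{\theta(1-\theta)}$, so that $\beta^2+\sigma^2=1$.

For $z>1$, convexity of $t\mapsto1/(z-t)$ gives $g_{\tilde\mu}(z)\le(z+x)/(z^2-1)$, with equality for measures on $\{-1,1\}$. With $y=z+x$ we obtain

$$z-\frac{1-\theta}{g_{\tilde\mu}(z)}\le\theta y+\beta x+\frac{(1-\theta)(1-x^2)}{y}.$$

The infimum of the right-hand side over $y>1+x$ is

$$h(x)=\begin{cases}\beta x+\sigma\sqrt{1-x^2}&\text{if }x\le\beta,\\ 1&\text{if }x\ge\beta.\end{cases}$$

This function is nondecreasing. Treating $L$ by reflection, we find

$$K(\mu,\theta)\le\frac{1+\rho h(x)}{1-\rho h(-x)}, \tag{10}$$

with equality for measures on two points.

If $\theta\ge1/2$, the choice $x=0$ gives the largest possible value $\kappa$. Now let $\theta<1/2$. The quotient in (10) is nondecreasing for $x\le-\beta$ and nonincreasing for $x\ge\beta$. For $|x|\le\beta$ it equals $(1+r)/(1-r)$, where

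$$r=\frac{\rho\sigma\sqrt{1-x^2}}{1+\rho\beta x}.$$

The identity $(1+\rho\beta x)^2-(1-\rho^2\beta^2)(1-x^2)=(x+\rho\beta)^2$ shows that $r$ is largest at $x=-\rho\beta$. There $r^2=\rho^2\sigma^2/(1-\rho^2\beta^2)$, that is,

$$\frac{r^2}{1-r^2}=\sigma^2\frac{\rho^2}{1-\rho^2}.$$

For $K=(1+r)/(1-r)$ we have $(K-1)^2/K=4r^2/(1-r^2)$, and the same relation links $\kappa$ and $\rho$. This gives (1). q.e.d.

Since $K^*$ increases with $\kappa$, Theorem 3.1 yields the following.

**Corollary 3.1** *If $X$ is symmetric positive definite of order $n$ with $\operatorname{cond}(X)\le\kappa$, then $\operatorname{opt}_m(X)\le K^*(\kappa,m/n)$ for $1\le m\le n$.*

The cases $m=1$, $m=n$ and $\operatorname{cond}(X)=1$ are trivial.

## 4 What No Fast Method Can Improve

Throughout this section $\mu$ and $\theta\in(0,1)$ are fixed. Unless stated otherwise, $\kappa=a_+/a_-$.

### 4.1 Arbitrary Bases and Preconditioners

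**Theorem 4.1** *Let $\Delta_n$ be deterministic diagonal matrices that are admissible for $\mu$. Let $O$ be Haar orthogonal of order $n$, and let $X=O\Delta_n^{-1}O^T$. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-\delta n^2}$:*

$$\operatorname{cond}\big(W\,\mathcal S_J(T^TXT)\big)\ge K(\mu,\theta)-\varepsilon \tag{11}$$

*simultaneously for all $J$ with $\#J\ge\theta n$, all nonsingular $T$ and all symmetric positive definite $W$ such that $T$ and $W$ have cost at most $\delta n^2/\log n$.*

In particular, $J$, $T$ and $W$ may depend on $X$ in any way.

Before the proof we combine the three choices into one matrix. Let $m=\#J$, let $Y$ consist of the columns of $T^{-T}$ with indices in $J$, and set

$$N=YW^{-1}Y^T. \tag{12}$$

This matrix is positive semidefinite of rank $m$. By (2), $\mathcal S_J(T^TXT)^{-1}=Y^TAY$. Hence the left-hand side of (11) equals $r(N,A)$, which we define as the ratio of the extreme nonzero eigenvalues of $A^{1/2}NA^{1/2}$. We first treat a single $N$.

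**Lemma 4.1** *Let $A=O\Delta_nO^T$ as in Theorem 4.1. For every $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $N$ is a fixed positive semidefinite matrix of rank $m\ge\theta n$ whose nonzero eigenvalues lie in $[\kappa^{-2},\kappa^2]$, then*

$$\mathbb P\big(r(N,A)<K(\mu,\theta)-\varepsilon\big)\le e^{-cn^2}.$$

*Proof:* Write $N=QZ^{-1}Q^T$, where $Q^TQ=I_m$ and $\kappa^{-2}I\preceq Z\preceq\kappa^2I$. With $C=Q^TAQ$, the number $r(N,A)$ is the ratio of the extreme eigenvalues $\xi_{\max}$ and $\xi_{\min}$ of $Z^{-1}C$. For small $\eta>0$ define

$$f_+(t)=\max\{t-U+\eta,0\},\qquad f_-(t)=\max\{L+\eta-t,0\}.$$

We have $\xi_{\min}Z\preceq C\preceq\xi_{\max}Z$. Taking traces against the positive semidefinite matrices $f_\pm(C)$ gives

$$\xi_{\max}\operatorname{tr}(f_+(C)Z)\ge(U-\eta)\operatorname{tr}f_+(C),\qquad \xi_{\min}\operatorname{tr}(f_-(C)Z)\le(L+\eta)\operatorname{tr}f_-(C). \tag{13}$$

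We compute the means of the four traces in (13). The law of $C$ does not depend on $Q$ and is invariant under orthogonal conjugation. So $\mathbb Ef_\pm(C)$ is a multiple of the identity, and

$$\mathbb E\operatorname{tr}(f_\pm(C)Z)=\frac{\operatorname{tr}Z}{m}\,\mathbb E\operatorname{tr}f_\pm(C). \tag{14}$$

The functions $f_\pm$ are monotone and nonnegative. By Cauchy interlacing, $\operatorname{tr}f_\pm(C)$ does not increase when $C$ is replaced by its leading block of order $\lceil\theta n\rceil$. Lemma 2.1 gives $\int f_\pm\,d\nu>0$. By (F2) there is therefore a $\gamma>0$ such that $\mathbb E\operatorname{tr}f_\pm(C)\ge\gamma n$ for all large $n$ and all $m\ge\theta n$. Thus all four means are at least $\gamma n/\kappa^2$.

Next we use concentration. We may take $O$ Haar distributed on $SO(n)$, since changing the sign of a column of $O$ does not change $A$. If $\psi$ is $\ell$-Lipschitz on $SO(n)$ in the Frobenius norm, then

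$$\mathbb P(|\psi-\mathbb E\psi|\ge t)\le2\exp(-c_0nt^2/\ell^2)$$

for $n\ge3$, with an absolute constant $c_0>0$ [14, Theorem 5.17].

The map $O\mapsto C$ is $2a_+$-Lipschitz in the Frobenius norm. A scalar $1$-Lipschitz function acts on symmetric matrices as a $1$-Lipschitz map in this norm. Hence each of the four traces is Lipschitz with $\ell=2a_+\kappa^2\sqrt n$. Take $t=\eta\gamma n/\kappa^2$. Outside an event of probability at most $8e^{-c'n^2}$, each trace lies between $1-\eta$ and $1+\eta$ times its mean. Here $c'>0$ does not depend on $n$ or $N$.

In that case (13) and (14) give

$$r(N,A)\ge\frac{U-\eta}{L+\eta}\Big(\frac{1-\eta}{1+\eta}\Big)^2,$$

because the factor $\operatorname{tr}Z/m$ cancels. For small $\eta$ the right-hand side is at least $K(\mu,\theta)-\varepsilon$. q.e.d.

*Proof of Theorem 4.1:* Let $0<\delta\le1$ and $k=\lfloor\delta n^2/\log n\rfloor$, so that $n\le k\le n^2$ for large $n$. We rescale each matrix (12) to have trace $m$.

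The $j$th eigenvalue of $A^{1/2}NA^{1/2}$ lies between $a_-$ and $a_+$ times the $j$th eigenvalue of $N$. If two nonzero eigenvalues of $N$ have a ratio above $\kappa^2$, then $r(N,A)>\kappa\ge K(\mu,\theta)$ and (11) holds. It remains to treat the set $\mathcal N$ of all other rescaled matrices (12) that arise from permitted $J$, $T$ and $W$. Their nonzero eigenvalues lie in $[\kappa^{-2},\kappa^2]$. The set $\mathcal N$ does not depend on $A$. We construct an $\eta$-net of it for fixed $0<\eta<\kappa^{-3}$.

First we fix the discrete data. These are the set $J$, the wiring and outputs of two circuits with exactly $k$ steps, and whether the circuits compute $T$ or $T^{-1}$ and $W$ or $W^{-1}$. Shorter circuits are padded with unused steps. For large $n$ the number of choices is at most

$$4\cdot2^n\,(n+k)^{2(2k+n)}\le n^{19k}.$$

There remain $4k$ real constants. The entries of the two computed matrices are polynomials of degree at most $k$ in these constants. Where (12) requires the inverse of a computed matrix, we use the adjugate instead. This produces a positive multiple $\tilde N$ of $N$ whose entries are polynomials of degree at most $3nk$.

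Consider the polynomials

$$m\tilde N_{ij}-t\operatorname{tr}\tilde N,\qquad 1\le i,j\le n,\quad t\in\tfrac\eta n\mathbb Z\cap[-\kappa^2-1,\kappa^2+1].$$

Their signs locate each entry of $N=m\tilde N/\operatorname{tr}\tilde N$ to within $\eta/n$. Hence two members of $\mathcal N$ with the same discrete data and the same signs differ by at most $\eta$ in norm.

We count these sign patterns by Warren's theorem [20], in the form given in [2, section 5]. It states that $s\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(8eds/v)^v$ patterns in $\{-,0,+\}^s$. Here $v=4k$, $d=3nk$ and $4k\le s\le n^4$ for large $n$. This gives at most $n^{24k}$ patterns.

Choose one member of $\mathcal N$ for every combination of discrete data and signs that occurs. We obtain at most $n^{43k}\le e^{43\delta n^2}$ representatives. Apply Lemma 4.1 with $\varepsilon/2$ to each of them, and let $\delta=\min\{c/44,1\}$. With probability at least $1-e^{-\delta n^2}$, every representative $N'$ satisfies $r(N',A)\ge K(\mu,\theta)-\varepsilon/2$.

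Finally, let $N\in\mathcal N$ have the representative $N'$. Both have rank $m$. The nonzero eigenvalues of $A^{1/2}N'A^{1/2}$ are at least $a_-\kappa^{-2}$. By Weyl's inequality they move by at most $a_+\eta$ when $N'$ is replaced by $N$. Thus

$$r(N,A)\ge\frac{1-\kappa^3\eta}{1+\kappa^3\eta}\,r(N',A),$$

and (11) follows if $\eta$ is small enough. q.e.d.

Together with section 3 this determines the worst case.

**Corollary 4.1** *Let $0<\theta<1$.*

*(a) If $\Delta_n$ is admissible for $\mu$, then the supremum of $\operatorname{opt}_{\lceil\theta n\rceil}(X)$ over all symmetric $X$ with the eigenvalues of $\Delta_n^{-1}$ converges to $K(\mu,\theta)$.*

*(b) For fixed $\kappa>1$, the supremum over all symmetric positive definite $X$ of order $n$ with $\operatorname{cond}(X)\le\kappa$ converges to $K^*(\kappa,\theta)$.*

*Both limits stay the same if the infimum defining $\operatorname{opt}$ is extended to all changes of basis and all preconditioners of cost at most $k_n$, where $n\le k_n=o(n^2/\log n)$.*

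*Proof:* The upper bounds are Theorem 3.1 and Corollary 3.1, with the continuity of $K^*$ in $\theta$. The lower bounds follow from Theorem 4.1, applied in (b) to the extremal measure of Proposition 3.2. q.e.d.

### 4.2 Sharpness of the Cost Threshold

The logarithm in Theorem 4.1 cannot be removed. To show this we combine random rounding of the entries, as in [1], with Lupanov's method of tabulating partial sums [12].

**Proposition 4.1** *There is an absolute constant $C$ with the following property. For $n\ge8$ and $0<\eta<1$, every symmetric positive definite $X$ of order $n$ with $\operatorname{cond}(X)\le\kappa$ has a preconditioner $W$ of cost at most $C\kappa n^2/(\eta\log n)$ such that $\operatorname{cond}(WX)\le(1+\eta)/(1-\eta)$.*

*Proof:* Scale so that $I\preceq A\preceq\kappa I$. Round the entries on and above the diagonal of $A$ to neighboring multiples of $h>0$, independently and without bias, and extend symmetrically. With positive probability the error has norm at most $C_0h\sqrt n$, where $C_0$ is absolute [19, section 4.4].

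For $h=\eta/(C_0\sqrt n)$ we obtain $W=hM$ with an integer matrix $M$ and $(1-\eta)A\preceq W\preceq(1+\eta)A$. Moreover,

$$\sum_{i,j}|M_{ij}|\le n^{3/2}\|M\|\le C_0(\kappa+1)n^2/\eta.$$

Split the input variables into $\lceil n/b\rceil$ groups of size at most $b=\lfloor\log_8n\rfloor$. For each group, tabulate all integer linear forms whose coefficient vector has $\ell_1$-norm at most $b$. There are at most $2^b\binom{2b}{b}\le n$ such forms. In order of increasing norm, each takes one step.

A row segment of $M$ with $\ell_1$-norm $t$ is a sum of $\lceil t/b\rceil$ tabulated forms. So $W$ can be applied in at most

$$2n\lceil n/b\rceil+b^{-1}\sum_{i,j}|M_{ij}|+n$$

steps, which is the asserted bound. q.e.d.

### 4.3 Explicit Examples

For the method of [4] itself, extremal matrices can be given without randomness. Consider a sequence of $d$-regular graphs on $n$ vertices in which both $d$ and the girth tend to infinity. Let $\Gamma$ be the adjacency matrix and $\mathbf 1$ the vector of ones. Assume that

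$$H=d^{-1/2}\big(\Gamma-\tfrac dn\mathbf 1\mathbf 1^T\big)\quad\text{satisfies}\quad\|H\|\le2. \tag{15}$$

The nonbipartite Ramanujan graphs of [11] provide such a sequence. They have degree $p+1$ and girth at least $2\log_pq$, where $p,q\equiv1\pmod4$ are primes, $q$ is large, and $p$ is a square modulo $q$. It suffices to let $p\to\infty$ with $q\ge p^p$.

**Theorem 4.2** *Let $\varphi:[-2,2]\to[a_-,a_+]$ be nondecreasing and map the standard semicircle law to $\mu$. Along any such sequence of graphs, $X=\varphi(H)^{-1}$ satisfies*

$$\operatorname{opt}_{\lceil\theta n\rceil}(X)\to K(\mu,\theta).$$

*Proof:* We write $\tau$ for the normalized trace, both of matrices of order $n$ and in the limit. If $a$ is free from $\{b_1,\dots,b_k\}$, then by [15, Theorem 14.4]

$$\tau(ab_1\cdots ab_k)=\sum_\pi c_\pi(a)\prod_{V\in\pi^c}\tau\Big(\prod_{j\in V}b_j\Big). \tag{16}$$

The sum runs over the noncrossing partitions of $\{1,\dots,k\}$. Here $\pi^c$ is the Kreweras complement, and $c_\pi(a)$ is the product of the free cumulants associated with $\pi$. For a standard semicircular element, $c_\pi$ is one for pairings and zero otherwise.

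*Step 1.* We show that for fixed $k$, uniformly over diagonal matrices with $\|D_j\|\le1$,

$$\tau(HD_1\cdots HD_k)=\sum_{\text{noncrossing pairings }\pi}\ \prod_{V\in\pi^c}\tau\Big(\prod_{j\in V}D_j\Big)+o(1). \tag{17}$$

Replacing $H$ by $\Gamma/\sqrt d$ changes each factor by a matrix of rank one, and it changes the left-hand side by $O_k(d^{k/2}/n)$. This tends to zero, since a graph of girth $g$ has $n\ge(d-1)^{\lfloor(g-1)/2\rfloor}$.

After the replacement, the left-hand side is $n^{-1}d^{-k/2}$ times the sum of $\prod_j(D_j)_{v_jv_j}$ over all closed walks $v_0,v_1,\dots,v_k=v_0$. Once the girth exceeds $k$, the edges of such a walk form a tree, and each is used at least twice. There are $O_k(nd^j)$ walks with $j$ distinct edges, so only those with $k/2$ distinct edges contribute in the limit.

These walks are the contour walks of injectively embedded rooted plane trees with $k/2$ edges. Such trees correspond to the noncrossing pairings $\pi$, and their vertices correspond to the blocks of $\pi^c$. Each tree has $nd^{k/2}$ homomorphisms into the graph, and all but a fraction $O_k(1/d)$ are injective. We may therefore average over all homomorphisms.

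The quantity averaged is a product of functions bounded by one, with one function for each vertex of the tree. Averaging over the position of a leaf applies $\Gamma/d$ to its function. By (15) the result differs from the mean of that function by at most $2/\sqrt d$ in the normalized $\ell_2$-norm. The neighbor of the leaf is uniformly distributed, so we may replace the function by its mean with an error of at most $2/\sqrt d$. Removing the leaves one at a time proves (17).

*Step 2.* With all $D_j=I$, (17) shows that the eigenvalue distribution of $H$ tends to the semicircle law. Since $\varphi$ is continuous almost everywhere, $A=\varphi(H)$ is admissible for $\mu$. Theorem 3.1 gives the upper bound.

*Step 3.* Suppose that along a subsequence there are sets $J$ with $\#J=\lceil\theta n\rceil$ and diagonal matrices $W$ with

$$A_J\preceq W\preceq K'A_J \tag{18}$$

for some fixed $K'$. We must show that $K'\ge U/L$.

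Let $E$ be the coordinate projection onto $J$, and extend $W$ by zeros. The matrices $W$ are uniformly bounded. Along a further subsequence $(E,W)$ converges in joint moments to a commuting pair $(e,w)$, where $e$ is a projection, $\tau(e)=\theta$ and $ew=w$. By (16) and (17), $(H,E,W)$ converges in joint moments to $(s,e,w)$, with $s$ semicircular and free from $\{e,w\}$.

Approximate $\varphi$ in $L_2$ of the semicircle law by polynomials $P$ that are uniformly bounded on $[-2,2]$. For each of them, $\tau((\varphi-P)^2(H))\to\tau((\varphi-P)^2(s))$. By the Cauchy–Schwarz inequality, $(A,E,W)$ therefore converges in joint moments to $(a,e,w)$ with $a=\varphi(s)$.

Apply (16) with $b_1=\dots=b_{k-1}=e$ and $b_k=w$. In each term the block containing $k$ contributes $\tau(w)$, and every other block contributes $\theta$. Comparing with the case $b_k=e$ gives

$$\tau\big((eae)^kw\big)=\frac{\tau(w)}\theta\,\tau\big((eae)^k\big)=\tau(w)\int t^k\,d\nu(t),\qquad k\ge1.$$

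Hence, for every continuous $f$,

$$\tfrac1n\operatorname{tr}(f(A_J)W)\to\tau(w)\int f\,d\nu,\qquad \tfrac1n\operatorname{tr}(f(A_J)A_J)\to\theta\int tf(t)\,d\nu(t).$$

Taking traces in (18) against $f(A_J)$ for arbitrary continuous $f\ge0$ shows that $\theta t\le\tau(w)\le K'\theta t$ for all $t\in\operatorname{supp}\nu$. Lemma 2.1 now gives $K'\ge U/L$. q.e.d.

For example, choose $t$ such that the semicircle law gives $[t,2]$ the mass $\alpha^*$ of (9). Let $\Pi$ be the spectral projection of $H$ for $[-2,t)$. Then

$$X=I+(\kappa-1)\Pi$$

attains $K^*(\kappa,\theta)$ in the limit.

The obstruction to diagonal scaling also occurs for sparse matrices. Fix a member $X_0$ of this sequence, of order $n_0$, with $\operatorname{opt}_{\lceil\theta n_0\rceil}(X_0)\ge K^*-\varepsilon$, and form direct sums of copies of $X_0$. These matrices have bounded bandwidth. A set $J$ of relative size at least $\theta$ contains at least $\lceil\theta n_0\rceil$ indices of some copy. Since (3) passes to principal submatrices, the lower bound $K^*-\varepsilon$ remains valid.

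### 4.4 Size of the Attainable Reduction

Table 1 evaluates (1). For large $\kappa$ and $\theta\le1/2$, the condition number is multiplied by approximately $4\theta(1-\theta)$. To be sure of gaining a factor of ten, one has to eliminate more than 97% of the unknowns.

Table 1: The optimal guarantee $K^*(\kappa,\theta)$, rounded.

| | $\theta\ge0.5$ | $\theta=0.25$ | $\theta=0.1$ | $\theta=0.01$ |
|---|---|---|---|---|
| $\kappa=10$ | 10 | 7.95 | 4.70 | 1.75 |
| $\kappa=100$ | 100 | 75.5 | 37.3 | 5.71 |
| $\kappa=10^6$ | 1.00e+06 | 7.50e+05 | 3.60e+05 | 3.96e+04 |

The situation is no better when only a small fraction of the eigenvalues causes the ill-conditioning, which is the case that deflation is designed for. Let a fraction $\alpha\le\min\{\theta,1-\theta\}$ of the eigenvalues of $X$ equal $1/\kappa$, and let the others equal $1$. Equality in (10) gives

$$K(\mu,\theta)=1+(\kappa-1)\Big(\sqrt{\theta(1-\alpha)}+\sqrt{\alpha(1-\theta)}\Big)^2.$$

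Take $\alpha=0.01$ and $\theta=0.9$, so that ten unknowns are eliminated for each small eigenvalue. If the corresponding eigenvectors are supported in the eliminated set, as in [4, Theorem 3.2], the Schur complement is the identity. For Haar distributed eigenvectors and large $n$, with high probability every method covered by Theorem 4.1 leaves a condition number above $0.95\,\kappa$.

## 5 Conclusions

For positive definite matrices, the best dimension-independent guarantee for a Schur complement reduction with diagonal scaling is (1). If the limiting eigenvalue distribution is known and there are no outliers, the asymptotic guarantee is (4). Neither improves with changes of basis or preconditioners of cost $o(n^2/\log n)$, and the order of this threshold is sharp.

The lower bounds are asymptotic, with $\kappa$ and $\theta$ fixed. The explicit examples cover diagonal scaling only, while the examples for general fast methods are random. Indefinite matrices are not treated.

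The results agree with the large gains observed in [4]. They show that such gains cannot be guaranteed from the condition number or the limiting spectrum alone. A guarantee of that kind needs further information, such as the compressibility of the relevant eigenvectors in a wavelet basis.
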